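# How Many Belief Networks Does Restricted Causal Inference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted causal inference tests independence given at most $k$ variables and returns a belief network with hidden variables that keeps the independencies found. We ask whether such a network can be guaranteed to generate the data and, if not, how many networks must be returned. One network suffices for $k=0$. For $k\ge1$ one network does not suffice, already for five variables. For $n$ variables we prove that the logarithm of the worst-case number is, up to absolute constants, $k\cdot RS(n,\lceil n/k\rceil)$, where $RS$ is the Ruzsa–Szemerédi function. For fixed $k$ this is $n^{2-o(1)}$ and yet $o(n^2)$. For unrestricted tests the number is $3^{n^2/12+o(n^2)}$. The lower bounds persist if the data need only be approximated, with any total variation error below 1.

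**Keywords:** Belief networks, causal insufficiency, low-order independence, induced matchings

# 1 Introduction

A belief network serves two purposes: it displays independencies, and it stores a probability distribution. When all variables are visible the first purpose implies the second, because a distribution with the independencies of a DAG factorizes according to it. With hidden variables this is no longer so. A network may indicate only true independencies and still be unable to produce the data, whatever its probability tables are.

The CI and FCI algorithms of Spirtes, Glymour and Scheines [17] return a partially oriented graph. The Fr(k)CI algorithm of Kłopotek [8] differs in two respects. It conditions on at most $k$ variables, and it goes on to build an actual belief network with hidden nodes. Theorem 12 of [8] states that this network has the same independencies of order at most $k$ as the true one, and indicates no false independency. In the experiments reported there the distribution was recovered as well.

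This suggests a question. Can any method of turning the test results into a network guarantee that the network generates the data? If it cannot, how long a list of networks is needed?

Let $N_k(n)$ be the length required in the worst case for $n$ visible variables. A matching in a graph is *induced* if its nodes span no other edge. Let $RS(n,t)$ be the largest number of edges in an $n$-node graph whose edges can be partitioned into at most $t$ induced matchings. We prove:

- $N_0(n)=1$ (Theorem 1);
- $\log N_k(n)=\Theta\big(k\cdot RS(n,\lceil n/k\rceil)\big)$, uniformly for $n\ge5$ and $1\le k\le n$ (Theorem 10);
- $N_k(n)=3^{n^2/12+o(n^2)}$ for $k\ge n/2$ (Theorem 11).

Thus for each fixed $k\ge 1$, finding the order of $\log N_k(n)$ is equivalent to the problem of Ruzsa and Szemerédi [15].

# 2 Basic Ideas Behind Networks with Hidden Variables

Let $V$ be a set of $n$ visible variables. A *network* is a DAG whose nodes include $V$; its other nodes are hidden. It *generates* $P$ if $P$ is the marginal on $V$ of a distribution factorizing according to the DAG. Variables have finitely many values, with no bound on their number. Equivalently, each node is a function of its parents and of its own *noise*, and the noises are independent. The *distance* between two distributions is $\max_E|P(E)-Q(E)|$.

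We write $X\perp Y\mid S$ for d-separation, and call $|S|$ its *order*. Two sets are separated exactly when all pairs of their elements are. Every node counts as its own ancestor. A set is *ancestral* if it contains all ancestors of its members.

**Definition 1** *A $k$-class consists of all networks that have the same separations of order at most $k$ among visible nodes as some given network. A cover of the class is a set of its members that together generate every distribution generated by any member. $N_k(n)$ is the largest size of a smallest cover, over all $k$-classes.*

For $k\ge n-2$ these are the usual Markov equivalence classes.

A *mixed graph* on $V$ has arrows $x\to y$, forming no directed cycle, and bidirectional edges $x\leftrightarrow y$. A pair may carry both. The *projection* of a network has $x\to y$ if there is a directed path from $x$ to $y$ whose inner nodes are hidden. It has $x\leftrightarrow y$ if such paths lead from one hidden node to both $x$ and $y$. A *collider path* is a path on which each inner node receives arrowheads from both sides; a single edge qualifies. We cite two standard facts.

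(i) The separations among visible nodes depend only on the projection [4], [14]. We may therefore speak of the separations of a mixed graph, and of mixed graphs belonging to a class. Adding edges creates no new separation.

(ii) *The augmentation criterion* [13]. Let $A$ be the set of ancestors of $X\cup Y\cup S$. Join two nodes of $A$ if a collider path inside $A$ links them. Then $X\perp Y\mid S$ if and only if $S$ separates $X$ from $Y$ in this undirected graph.

# 3 The Covering Procedure

We need two further notions.

(i) The *clique network* $K(H)$ of a mixed graph $H$ keeps the arrows of $H$. For each maximal clique of bidirectional edges it has one parentless hidden node, pointing to all members of the clique. A single node counts as a clique. The projection of $K(H)$ is $H$.

(ii) Fix a $k$-class and a linear order $\prec$ of $V$. A mixed graph of the class is *saturated* if its arrows point forward in $\prec$, and no forward arrow or bidirectional edge can be added without leaving the class.

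**The Covering Procedure**

Input: The separations of order at most $k$ of an unknown network.

Output: A list of belief networks.

**A)** If $k=0$, take the single mixed graph with no arrows and with $x\leftrightarrow y$ whenever $x\perp y$ fails.

**B)** If $k\ge1$, take all saturated graphs, for all linear orders of $V$.

**C)** Replace each graph by its clique network.

**End of the procedure**

Step B can be done by exhaustive search. Our concern is the length of the list.

# 4 Differences to Earlier Work

Fr(k)CI returns one graph and gives each hidden variable two children. Step C uses cliques because a common hidden parent can be more powerful than pairwise ones [4], [7]. The first assertion of Theorem 1 below is essentially due to Evans [4].

Work on tests of bounded order has aimed at a single graphical summary. Spirtes [16] showed that FCI remains sound when interrupted. For DAGs without hidden variables, Wienöbst and Liśkiewicz [18] showed that one completed partially directed graph represents all DAGs with given independencies of order at most $k$. Kocaoglu [9] characterized the same equivalence through $k$-closure graphs. Theorems 2–4 use arguments of this kind, and Theorem 4(iv) is a counterpart of Theorem 5 of [8].

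Ansanelli, Wolfe and Spekkens [1] order hidden-variable networks by the distributions they generate. They determine this order for three visible nodes, and partly for four. Our results say how many maximal elements one independence class can have, for large $n$.

The closest work is that of Bellot [3], on bounding causal effects from unrestricted tests. Using the graphs of Zhang and Spirtes [19], he reduces the diagrams to be examined to those with maximal sets of bidirectional edges, and conjectures that many must still be examined. Saturated graphs are a bounded-order relative of his diagrams. We determine their worst-case number, and show that about as many networks are needed merely to reproduce the observed distribution. We make no claim about the cost of bounding one particular effect.

# 5 Properties of the Procedure

**THEOREM 1** *If the projection of a network $G$ is contained in $H$, then $K(H)$ generates every distribution that $G$ generates. The procedure returns a cover. In particular $N_0(n)=1$.*

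**PROOF:** Substitute the equations of the hidden nodes into those of the visible nodes. A visible node then depends on its parents in the projection, its own noise, and the noises of those hidden nodes that reach it by a directed path with hidden inner nodes. The visible nodes reached in this way from one hidden node form a clique of $H$. Assign its noise to the hidden node of a maximal clique containing them. This proves the first assertion.

For $k\ge1$, the projection of any member of the class extends to a saturated graph, so the list is a cover.

For $k=0$, the graph of step A belongs to the class. Each visible node of $G$ is a function of the noises of its ancestors. The visible descendants of any node form a clique of that graph, so the noises can be assigned in the same way. Q.e.d.□

We now bound the length of the list. Fix a $k$-class.

**Definition 2** *A split is a triple $(X,Y,S)$ of disjoint subsets of $V$, with $X,Y$ nonempty and $|S|\le k$, such that $X\perp Y\mid S$ and no further node can be added to $X$ or $Y$ with the separation preserved. Its support is $X\cup Y\cup S$.*

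*A cut of any disjoint triple $(X,Y,S)$ in a mixed graph is a partition of $X\cup Y\cup S$ into sides $X^*\supseteq X$ and $Y^*\supseteq Y$ such that every edge between the sides is an arrow starting in $S$.*

The splits depend only on the class. Every separation of order at most $k$ extends to a split.

**THEOREM 2** *(i) If $A=X\cup Y\cup S$ is ancestral in a mixed graph, the following are equivalent: $X\perp Y\mid S$; no collider path inside $A$ links $X$ to $Y$; the triple has a cut.*

*(ii) The support of a split is ancestral in every mixed graph of the class.*

**PROOF:** (i) The first two conditions are equivalent by the augmentation criterion.

Suppose there is a cut. A path inside $A$ from $X$ to $Y$ crosses it, and so has a tail at a node of $S$. A collider path has tails only at its ends, so this is not a collider path.

Conversely, suppose there is no such collider path. Let $X^*$ consist of $X$ and of the nodes of $S$ reached from $X$ by a collider path inside $A$ that ends with an arrowhead. Let $Y^*=A\setminus X^*$. Consider an edge between $x\in X^*$ and $y\in Y^*$ that is not an arrow starting in $S$. Append it to the path reaching $x$, which is trivial if $x\in X$, and stop at the first occurrence of $y$. If $y\in Y$ we obtain a forbidden path. If $y\in S$ we obtain $y\in X^*$. Both are impossible.

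(ii) Let $z$ be an ancestor of the support lying outside it. In the undirected graph of the criterion, with $S$ deleted, $z$ is not connected to both $X$ and $Y$. Adding $z$ to $X$ or $Y$ does not change that graph. So $z$ can be added to one of them, contrary to the definition of a split. Q.e.d.□

We shall use the following consequence repeatedly. *If edges are added to a graph of the class so that every split keeps an ancestral support and a cut, the new graph is still in the class.*

**THEOREM 3** *Let $H$ belong to the class, and let $x,y$ lie on opposite sides of a cut in $H$ of a split $(X,Y,S)$. If $x,y$ are adjacent in some graph of the class, then one of them lies in $S$ and is an ancestor of the other in $H$.*

**PROOF:** Suppose not, and let $x\in X^*$, $y\in Y^*$. Restrict the triple and the cut to the set $A'$ of ancestors of $\{x,y\}$, which lies in the support. If $x\in S$, then $x$ is not an ancestor of $y$, so it has no child in $A'$. We can then move $x$ from $S$ to $X$ and still have a cut. Treat $y$ likewise. Theorem 2 now separates $x$ from $y$ by a subset of $S$. This separation holds throughout the class, contradicting adjacency. Q.e.d.□

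**THEOREM 4** *Let $H,H'$ be saturated for the same order.*

*(i) They have the same arrows.*

*(ii) If $x\prec y$ and $x\leftrightarrow y$ lies in $H'$ but not in $H$, then $x\to y$ is an arrow.*

*(iii) If $x\leftrightarrow y$ is not in $H$, then $x$ and $y$ have at most $k$ common parents.*

*(iv) Let $H$ contain both $a\to b$ and $a\leftrightarrow b$, and let $x\ne b$. Then, in $H$, $x\to a$ implies $x\to b$, and $x\leftrightarrow a$ implies $x\leftrightarrow b$.*

**PROOF:** Choose a cut in $H$ for every split. By saturation:

(∗) If $x\leftrightarrow y$ is not in $H$, then $x,y$ lie on opposite sides of a chosen cut.

(i) Add to $H$ an arrow $x\to y$ of $H'$. The supports stay ancestral, because they are ancestral in both graphs. If the arrow crosses a chosen cut, Theorem 3 and $x\prec y$ give $x\in S$. So all cuts survive, and by saturation the arrow was already in $H$. The converse is symmetric.

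(ii) By (∗) and Theorem 3, $x$ is an ancestor of $y$ in $H$. Adding $x\to y$ therefore changes no ancestral set, and the cuts survive as in (i).

(iii) Take the cut given by (∗). A common parent lies in the support, and one of its two arrows crosses the cut. Hence it lies in $S$.

(iv) The proposed edge changes no ancestral set. Any support containing $b$ contains $a$, on the same side of the cut. So the new edge crosses a cut only if the corresponding edge between $x$ and $a$ does, and all cuts survive. Q.e.d.□

Call an arrow *doubled* in $H$ if its ends are also joined by a bidirectional edge. By (i) and (ii), a saturated graph for a given order is determined by its doubled arrows.

A *thin fork* is a pair of arrows $b\leftarrow a\to c$ such that $b$ and $c$ have at most $k$ common parents. The two arrows are its *arms*, $a$ is its *apex*, and $\{b,c\}$ is its *base*.

**THEOREM 5** *For distinct graphs $H,H'$ saturated for the same order, there is a thin fork each of whose arms is doubled in exactly one of them.*

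**PROOF:** Call an edge *disputed* if it lies in exactly one of the graphs. By saturation, $H\cup H'$ is not in the class. It has the same arrows as $H$. So for some split it contains a collider path inside the support from $X$ to $Y$. Take a shortest such path, and among those one with the fewest bidirectional edges.

The path does not lie in $H$, so it has a disputed edge. Let $a$ be the $\prec$-first node on a disputed edge of the path, and let $a\leftrightarrow b$ be such an edge. By symmetry assume that it lies in $H'$. Theorem 4(ii) gives $a\to b$. The node $a$ is not an end of the path, since otherwise this arrow could replace $a\leftrightarrow b$.

Let $x$ be the other neighbour of $a$ on the path. The edge between them has an arrowhead at $a$. If it lay in $H'$, Theorem 4(iv) would shorten the path. So it is a disputed edge $x\leftrightarrow a$. By the choice of $a$ and Theorem 4(ii), $a\to x$ is an arrow.

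Finally, $x\leftrightarrow b$ is not in $H$, because it too would shorten the path. By Theorem 4(iii), the fork $x\leftarrow a\to b$ is thin. Q.e.d.□

From now on we write $R=RS(n,\lceil n/k\rceil)$.

**THEOREM 6** *For $n\ge4$ and $1\le k\le n$, the procedure returns at most $2^{20kR}$ networks.*

**PROOF:** Fix an order for which saturated graphs exist. Take a maximal family of thin forks no two of which share an arm, and let $\nu$ be its size. Every thin fork uses one of these $2\nu$ arms. By Theorem 5, two saturated graphs that agree on these arms are equal. So there are at most $4^\nu$ of them.

To bound $\nu$, put $t=\lceil n/(2k)\rceil$ and draw $a_1,\dots,a_t$ independently and uniformly from $V$. Say that a fork of the family *survives* if there is exactly one index $j$ for which $a_j$ is a common parent of its base, and this $a_j$ is its apex. The probability of survival is at least
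$$\frac tn\Big(1-\frac kn\Big)^{t-1}\ \ge\ \frac tn\Big(1-\frac{k(t-1)}n\Big)\ \ge\ \frac1{4k}.$$
Fix a draw in which at least $\nu/(4k)$ forks survive. Their bases are distinct, because the base of a survivor determines its apex. Regard these bases as the edges of a graph, and let $M_j$ be the set of those with index $j$.

Each $M_j$ is a matching, since the forks share no arm. It is also induced: if both ends of a surviving base are covered by $M_j$, then $a_j$ is a common parent of that base, so its index is $j$. Hence $\nu\le4kR$, and the order contributes at most $2^{8kR}$ graphs.

It remains to absorb the factor $n!$ for the orders. We use the familiar hypercube example [6]. Put $m=\lfloor\log_2n\rfloor\ge2$. In $\{0,1\}^m$, the edges in direction $i$ whose other coordinates have even sum form an induced matching of size $2^{m-2}>n/8$. Thus $R\ge\min(m,\lceil n/k\rceil)\,n/8$, and so $kR\ge mn/8$. Therefore $\log_2n!\le n(m+1)\le12kR$. Q.e.d.□

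We turn to lower bounds. Different graphs may generate the same distributions, so counting graphs is not enough. We need distributions that tell them apart.

Say that $c$ is *screened* from $a\neq c$ in a network if every directed path from an ancestor of $a$ to $c$ passes through $a$. Hidden ancestors and paths of length zero are included.

**THEOREM 7** *Suppose that in a network $b\perp c\mid S$, that $a\in S$, and that $a\perp a'$ for every other $a'\in S$. Then $b$ or $c$ is screened from $a$.*

**PROOF:** Otherwise there are ancestors $x,y$ of $a$ with directed paths to $b$ and $c$ respectively, both avoiding $a$. Together with directed paths from $x$ and $y$ to $a$ they form a walk
$$b\leftarrow\cdots x\cdots\to a\leftarrow\cdots y\cdots\to c .$$
Each node of the walk has a common ancestor with $a$, so $a$ is its only node in $S$. The two neighbours of $a$ on the walk are parents of $a$, so they are equal or linked by a collider path. The augmentation criterion, applied to the whole DAG, now contradicts $b\perp c\mid S$. Q.e.d.□

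The next proof develops a known idea, that perfect correlation forces a variable to be determined by shared sources (see e.g. [7]).

**THEOREM 8** *Let $G$ be a network in which $u\perp v$ and $c$ is screened from $a$. Let $\xi,\eta,\zeta,\gamma$ be functions of $u,v,a,c$ respectively, with values in $\mathbb Z_q$, $q\ge2$. Suppose that under $P$ we have $\zeta=\xi+\eta$ and $\gamma=\xi$ almost surely, and that $\xi$ is uniform and independent of $a$.*

*Then $G$ does not generate $P$, and every $Q$ generated by $G$ is at distance at least $1-3q^{-1/3}$ from $P$.*

**PROOF:** Work with equations of $G$ that generate $Q$. Let $U$ be the collection of noises of the ancestors of $a$. We have three facts.

(1) The variable $a$ is a function of $U$.

(2) Given $U$, the variables $\xi$ and $\eta$ are independent. Indeed $u$ and $v$ have no common ancestor, so they depend on disjoint sets of independent noises.

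(3) $\Pr(\gamma=z\mid U)=\Pr(\gamma=z\mid a)$. Indeed, by screening, $c$ is a function of $a$ and of noises outside $U$.

Suppose $Q=P$. Given $U$, the independent variables $\xi,\eta$ have a constant sum, so $\xi$ is constant. By (3), $\gamma=\xi$ is then a function of $a$. This is a contradiction.

For the distance put $\tau=q^{-1/3}$ and
$$L(U)=\{z:\Pr(\xi=z\mid U)\ge\tau\},\qquad L'(a)=\{z:\Pr(\gamma=z\mid a)\ge\tau^2\}.$$
These sets have at most $\tau^{-1}$ and $\tau^{-2}$ elements. Given $U$ and $\eta$, the equation $\zeta=\xi+\eta$ prescribes one value of $\xi$. So (1) and (2) give
$$\Pr(\zeta=\xi+\eta,\ \xi\notin L(U))\le\tau .$$
By (3),
$$\Pr(\gamma\in L(U)\setminus L'(a))\le\tau^{-1}\tau^2=\tau .$$
The event $E=\{\zeta=\xi+\eta,\ \gamma=\xi,\ \xi\notin L'(a)\}$ involves visible variables only. The two estimates give $Q(E)\le2\tau$. On the other hand $P(E)\ge1-\tau^{-2}/q=1-\tau$. Q.e.d.□

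We now pack many such conflicts into one class. Let $F$ be an undirected graph on a set $W$. Suppose its edges are partitioned into induced subgraphs $F_1,\dots,F_t$, each a disjoint union of cliques with at least two nodes. Call these cliques *blocks*.

The visible nodes are those of $W$, two nodes $u,v$, and disjoint sets $A_1,\dots,A_t$ of $r$ nodes each. A *slot* is a pair $s=(a,B)$ with $a\in A_i$ and $B$ a block of $F_i$. A *selection* $\sigma$ picks a node $\sigma(s)\in B$ for every slot. The mixed graph $H_\sigma$ has the following edges:

(a) $a\to w$ for every $a\in A_i$ and every node $w$ of $F_i$;

(b) $w\leftrightarrow w'$ for distinct $w,w'\in W$ not adjacent in $F$;

(c) $u\leftrightarrow z$ and $v\leftrightarrow z$ for every $z\in W\cup A_1\cup\dots\cup A_t$;

(d) $a\leftrightarrow\sigma(s)$ for every slot $s=(a,B)$.

To define a distribution $P_\sigma$, take independent uniform $\xi_s,\eta_s\in\mathbb Z_q$ for all slots. Put $u=(\xi_s)_s$ and $v=(\eta_s)_s$. A node $a\in A_i$ lists the sums $\xi_s+\eta_s$ of its slots. A node $w\in W$ has one coordinate for each slot $s$ whose block contains it. This coordinate is $\xi_s$ if $\sigma(s)=w$, and 0 otherwise.

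**THEOREM 9** *(i) All $H_\sigma$ have the same separations, of every order. These include $u\perp v$; $a\perp a'$ for distinct $a,a'\in\bigcup A_i$; and $w\perp w'\mid A_i$ for distinct $w,w'$ in a block of $F_i$.*

*(ii) $K(H_\sigma)$ generates $P_\sigma$.*

*(iii) A network with the separations listed in (i) generates at most one $P_\sigma$. There is also at most one $\sigma$ for which it generates a distribution at distance less than $1-3q^{-1/3}$ from $P_\sigma$.*

**PROOF:** (i) Let $H_0$ have only the edges (a)–(c). It has the same ancestral sets as $H_\sigma$. By the augmentation criterion it suffices to show that two nodes linked by a collider path of $H_\sigma$ inside an ancestral set are so linked in $H_0$.

Take a shortest such path, and among those one with the fewest bidirectional edges. Suppose it uses an edge $a\leftrightarrow w$ of type (d), with $a\in A_i$. If $a$ were an end, $a\to w$ could replace this edge. So $a$ has another neighbour $x$ on the path. As $a$ has no parents, $x$ is $u$, or $v$, or a node selected from another block of $F_i$. In each case $x\leftrightarrow w$ is an edge, in the last case because $F_i$ is induced. This shortens the path, a contradiction.

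In $H_0$ the pairs $\{u,v\}$ and $\{a,a'\}$ are ancestral and nonadjacent, so they are separated. Let $w,w'$ lie in a block of $F_i$. Among their ancestors the only edges are arrows into $w$ and $w'$. Their common parents are exactly $A_i$, since any $F_j$ containing both nodes would contain the edge $ww'$. Hence $w\perp w'\mid A_i$.

(ii) For $s=(a,B)$, assign $\xi_s$ to a maximal clique containing $\{u,a,\sigma(s)\}$, and $\eta_s$ to one containing $\{v,a\}$.

(iii) Let $\sigma,\sigma'$ differ at $s=(a,B)$. By Theorem 7, one of $\sigma(s),\sigma'(s)$ is screened from $a$, say $\sigma(s)$. Under $P_\sigma$ the variable $\xi_s$ is uniform and independent of the whole of $a$. So Theorem 8 applies to $P_\sigma$, with the coordinates belonging to $s$ as $\xi,\eta,\zeta,\gamma$. Q.e.d.□

**THEOREM 10** *For $n\ge5$ and $1\le k\le n$,*
$$\frac{k}{240}\,RS(n,\lceil n/k\rceil)\ \le\ \log_2N_k(n)\ \le\ 20\,k\,RS(n,\lceil n/k\rceil).$$
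*For any $\varepsilon<1$, the lower bound remains true if a cover need only approximate each distribution within distance $\varepsilon$.*

**PROOF:** The upper bound follows from Theorems 1 and 6.

For the lower bound put $m=\lfloor n/2\rfloor$ and $h=n-m-2$, so that $h\ge n/6$. Put $r=\min(k,h)$ and $t=\lfloor h/r\rfloor$. Then $n/12\le rt\le h$ and $t\le\lceil n/k\rceil\le2n/k$.

Start with a graph attaining $R$, keep its $t$ largest matchings, and restrict it to a random set of $m$ nodes. The matchings stay induced. An edge survives the restriction with probability $m(m-1)/(n(n-1))\ge1/10$. So there is an $m$-node graph $F$, partitioned into at most $t$ induced matchings, with at least $tkR/(20n)$ edges.

Apply the construction with the edges of $F$ as blocks, and add isolated nodes to reach $n$. There are at least $rtkR/(20n)\ge kR/240$ slots, with two choices for each.

By Theorem 9(i), all $K(H_\sigma)$ lie in one $k$-class. Since $r\le k$, every member of this class has the separations listed there. Choose $q$ with $1-3q^{-1/3}>\varepsilon$. By Theorem 9(ii) and (iii), every selection needs its own network. Q.e.d.□

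**THEOREM 11** *Uniformly for $k\ge n/2$, and in particular for Markov equivalence classes,*
$$N_k(n)=3^{\,n^2/12+o(n^2)}.$$
*The lower bound again holds for approximation within any distance $\varepsilon<1$.*

See Appendix A.

# 6 Examples

The smallest instance of the construction has five variables $a,b,c,u,v$, with $F$ the single edge $bc$. Its only separations are
$$u\perp v,\qquad b\perp c\mid a .$$
Let $u,v$ be independent fair bits and $a=u\oplus v$. In one distribution put $b=u$ and $c=0$. In another put $b=0$ and $c=u$. Each is generated by a network with exactly these separations, but no network having both separations generates both distributions. So a single network fails for every $k\ge1$, even with binary variables.

The distributions $P_\sigma$ have extra independencies, but this is inessential. Give every node of $K(H_\sigma)$ at least two values. By Meek's theorem [11], almost all probability tables are faithful to the DAG. So each $P_\sigma$ can be replaced by an arbitrarily close distribution whose independencies are exactly the separations of $H_\sigma$. These distributions give identical answers to all independence tests.

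Now consider any algorithm, randomized or not, that sees only the answers to perfect independence tests. Suppose it returns at most $\ell$ networks, each indicating all independencies of the data of order at most $k$. Take $q$ large and average over $\sigma$. For some faithful data, the probability that any returned network can be fitted within distance $0.99$ is at most $\ell\,2^{-kR/240}$.

# 7 Discussion and Concluding Remarks

Nothing above conflicts with Theorem 12 of [8], which concerns independencies. What we have shown is that for $k\ge1$ no change to the last steps of Fr(k)CI, using only the test results, can extend that guarantee from independencies to distributions.

For fixed $k\ge1$ we have $RS(n,n)\le kR\le k\,RS(n,n)$. The bounds of Ruzsa and Szemerédi [15] therefore give
$$n^2\exp(-O(\sqrt{\log n}))\ \le\ \log N_k(n)\ =\ o(n^2).$$
Fischer et al. [5] constructed graphs with $n^{\Omega(1/\log\log n)}$ induced matchings of linear size. Hence $\log N_k(n)=\Theta(n^2)$ already for $k\ge n^{1-c/\log\log n}$, with some constant $c>0$. By Theorem 10, locating the order of tests at which the exponent becomes quadratic is the same problem as finding how many induced matchings of linear size a graph can be made of (see [6]).

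The same estimates hold for the largest number of maximal elements of a class in the observational order studied in [1], with networks generating the same distributions identified. Indeed these elements form a cover, and by Theorem 1 each of them is represented in our list.

We have not optimized the constants, and the general lower bound uses variables with many values. We leave open the growth of $N_k(n)$ for binary variables, and the characterization of the classes for which one network suffices.

# Appendix A

**Proof of Theorem 11**

For the lower bound, apply Theorem 9 with $t=1$ and $r=\lfloor n/2\rfloor\le k$. Let $F$ consist of $\lfloor(n-r-2)/3\rfloor$ disjoint triangles, and pad with isolated nodes. There are $n^2/12-O(n)$ slots, with three choices for each. As in Theorem 10, every selection needs its own network.

For the upper bound we follow a scheme used by Balogh and Petříčková [2] for maximal triangle-free graphs. We fix most of the structure cheaply, and count the completions through an auxiliary graph. Fix a class and an order, and let $D$ be the common set of arrows of the saturated graphs. Let $B(H)\subseteq D$ be the set of arrows doubled in $H$, and call the others *plain*. Directions are ignored when we speak of densities and triangles.

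*Part I.* We show that for $0<\delta<1/2$ and large $n$ there is a family of pairs $(T,B_0)$ with these properties:

- each $T\subseteq D$ is triangle-free;
- every saturated $H$ satisfies $B(H)\setminus T=B_0$ for some pair;
- there are at most $2^{\mathrm h(\delta)n^2+O_\delta(n)}$ pairs, where $\mathrm h$ is the binary entropy.

Put $\epsilon=\delta/10$. A pair of node sets is $\epsilon$-*regular* in a graph if passing to subsets of relative size at least $\epsilon$ changes its edge density by at most $\epsilon$. We use the regularity lemma for two colours [10]. It gives a partition of $V$ into an exceptional set of at most $\epsilon n$ nodes and $m$ equal parts, with $1/\epsilon\le m\le M(\epsilon)$. All but $\epsilon m^2$ pairs of parts are $\epsilon$-regular both for the doubled arrows and for the plain arrows of $H$.

Call a pair *mixed* if it is regular for both kinds and both densities are at least $\delta$. Let $T$ be the set of arrows in mixed pairs.

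Suppose three parts $U_1,U_2,U_3$ are pairwise mixed, and let $U_1$ have the $\prec$-first median node. Let $U_1'$ consist of the nodes of $U_1$ up to its median. Let $U_2',U_3'$ consist of the nodes of $U_2,U_3$ from their medians on. Each of these sets contains at least half of its part, and $U_1'$ precedes the other two.

By regularity, all but $2\epsilon|U_1|$ nodes of $U_1$ are joined by doubled arrows to at least $(\delta-\epsilon)|U_j'|$ nodes of $U_j'$, for both $j=2$ and $j=3$. Choose such a node $a$ in $U_1'$. Since $(\delta-\epsilon)/2\ge\epsilon$, some plain arrow joins nodes $b,c$ of these two neighbourhoods. But $a\to b$ and $a\to c$ are doubled, so Theorem 4(iv) gives $b\leftrightarrow c$. This contradiction shows that $T$ is triangle-free.

Outside $T$, predict that an arrow is doubled if it lies in a pair regular for both kinds with plain density below $\delta$. Otherwise predict that it is plain. The exceptional set, the insides of the parts and the irregular pairs each cause at most $\epsilon n^2$ errors. The remaining pairs cause at most $\delta n^2/2$. So there are at most $\delta n^2$ errors.

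The partition and the types of its pairs can be chosen in $2^{O_\delta(n)}$ ways, and the errors in at most $2^{\mathrm h(\delta)n^2}$ ways. Together they determine $(T,B_0)$.

*Part II.* Fix $(T,B_0)$, and let $\mathcal F$ be the family of saturated graphs with $B(H)\setminus T=B_0$. Its members differ only in which arrows of $T$ they double. Let $\Gamma$ be the graph whose vertices are the arrows of $T$ doubled by some member. Two vertices are adjacent if some member doubles both. For $H\in\mathcal F$, the set $B(H)\cap T$ is a clique of $\Gamma$. We show that it is a maximal clique.

Suppose not, and call a vertex of $\Gamma$ a *candidate* if it extends this clique. By saturation, doubling a candidate in $H$ leaves the class. So for some split it creates a collider path inside the support from $X$ to $Y$, passing through the new edge. Choose the candidate $f=(a\to b)$, the split and the path so that the path is as short as possible.

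The node $a$ is not an end of the path, since otherwise the arrow $f$ would give such a path in $H$. Let $x$ be its other neighbour. Some $H'\in\mathcal F$ doubles $f$ and also contains the edge of the path between $x$ and $a$. Indeed, either that edge belongs to all members, or it doubles an arrow of $B(H)\cap T$, which is adjacent to $f$ in $\Gamma$.

If the edge is $x\to a$, Theorem 4(iv) in $H'$ gives $x\to b$. The shortened path then lies in $H$, which is impossible. So the edge is $x\leftrightarrow a$, and $H'$ contains $x\leftrightarrow b$. This edge is not in $H$, for the same reason. Hence $x$ and $b$ are joined by an arrow $g\in T$.

Since $T$ is triangle-free, no arrow of $T$ joins $x$ and $a$. So $x\leftrightarrow a$ belongs to every member of $\mathcal F$. By Theorem 4(iv), every member that doubles $f$ also doubles $g$. Thus $g$ is a candidate with a shorter path, a contradiction.

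By Mantel's theorem, $|T|\le n^2/4$. By the theorem of Moon and Moser [12], a graph with $p$ vertices has at most $3^{p/3}$ maximal cliques. Hence $|\mathcal F|\le3^{n^2/12}$. Summing over the pairs and the orders, Theorem 1 gives
$$N_k(n)\le n!\;2^{\mathrm h(\delta)n^2+O_\delta(n)}\;3^{n^2/12}$$
for every $k\ge1$. Since $\delta$ can be taken arbitrarily small, the theorem follows. Q.e.d.□
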